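# Near-Optimal Conformal Prediction under Lévy–Prokhorov Distribution Shifts: Gaussian Noise Suffices in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction can be made valid under Lévy–Prokhorov (LP) shifts, which move every point by at most $\varepsilon$ and a fraction $\rho$ of the points arbitrarily. The size of the resulting sets depends on the score, and the usual likelihood score can be arbitrarily inefficient. We construct an explicit score whose robust sets are nearly as small as possible. It averages log-likelihoods of the data under Gaussian noise of all variances between $0$ and $\varepsilon^2$. For every distribution on Euclidean space, the calibrated set has, with high probability, at most $28/\gamma$ times the volume of the smallest measurable set that is valid for the parameters $(3\varepsilon,\rho+2\gamma)$. At the cost of a larger constant, $3$ can be replaced by any number above $2$. Neither the constants nor the calibration sample size depend on the dimension, and no smoothness or Lipschitz assumption is made. The result extends to learned likelihoods, multi-output regression, and classification with Gaussian covariates. In contrast, thresholding the likelihood at one noise level loses a factor $\Omega(\sqrt d)$ in the radius, and thresholding it at many levels loses $\Theta(\sqrt{\log d})$.

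## 1 Introduction

Conformal prediction turns any scoring function into a prediction set with finite-sample coverage [2]. Since every score is valid, scores are compared by the size of their sets. For exchangeable data the best score is known: the smallest sets are level sets of the likelihood [3, 4].

When the test distribution differs from the calibration distribution, both coverage and size must be reconsidered. Aolaritei, Wang, Zhu, Jordan and Marzouk [1] treated coverage under LP shifts. For a $k$-Lipschitz score, they showed that it suffices to raise the quantile level by $\rho$ and the threshold by $k\varepsilon$. Their analysis takes the score as given, and it does not compare the resulting set with the smallest robust set. Finding that set is an isoperimetric problem: among all sets of prescribed probability, one must minimize the size of the $\varepsilon$-neighborhood.

A natural approach is to replace worst-case perturbations by Gaussian noise, because likelihoods of noisy data can be fitted by standard methods. The difficulty is the choice of variance. Noise of variance $\varepsilon^2/d$ has the right length, but moves only $\varepsilon/\sqrt d$ in any given direction. Noise of variance $\varepsilon^2$ moves far enough in each direction, but has length $\varepsilon\sqrt d$.

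We show that a suitable average over variances removes this dependence on the dimension. Let $p_t$ be the density of the data after adding $\mathcal N(0,tI)$ noise, and let $G$ be standard Gaussian. In its simplest form, our prediction set is the $\varepsilon$-neighborhood of
$$
\Big\{z:\ \frac1{\varepsilon^2}\int_0^{\varepsilon^2}\mathbb E\log\big(1+v\,p_t(z+\sqrt t\,G)\big)\,dt\ \ge\ \frac32\Big\},
$$
with $v$ chosen by conformal calibration. The contributions are the following.

1. **A formula for the smallest robust size.** For every distribution, the quantiles of one explicit score determine the smallest robust size, up to a constant factor in $\varepsilon$, a slack $\gamma$ in coverage, and a factor $O(1/\gamma)$ in size (Corollary 3.4).

2. **Robust conformal prediction with near-optimal size.** The calibrated set has finite-sample coverage and a size certificate for any fitted model. For an accurate model, it competes with all measurable sets (Theorem 4.1). A variant adapts to unknown $(\varepsilon,\rho)$ from a dimension-free number of test samples (Appendix A).

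3. **The cost of thresholding smoothed likelihoods.** One noise level loses $\Omega(\sqrt d)$ in the radius. Many levels lose $\Omega(\sqrt{\log d})$, and this order is attained (Section 5).

### 1.1 Related Work

*Ambiguity Sets.* Worst-case coverage for a fixed score has been studied for $f$-divergence balls [5], LP balls [1], and Wasserstein balls [6]. For tests against an LP ball, the theory of Huber and Strassen [7] describes the optimum through a least favorable distribution. That distribution is defined by a global optimization over the ball. Our score is instead given by a formula in the noisy likelihoods.

*Smoothing and Diffusion.* Randomized smoothing [8] underlies several robust conformal methods [9, 10], while others use neural network verifiers [11]. Diffusion losses averaged over noise levels have served as certifiably robust classifiers [12] and as conformal scores for exchangeable data [13]. To our knowledge, no score of these kinds was known to approximate the smallest robust set for arbitrary distributions within dimension-free factors.

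*Heat Flow and Transport.* Heat flow controls surface area, which describes neighborhoods as $\varepsilon\to0$ [14, 15]. Here we need finite $\varepsilon$, where a neighborhood can be exponentially larger than the set. We use two existing tools. One is the evolution variational inequality for entropy [16], which we dualize in the manner of Bobkov and Götze [17]. The other is Föllmer's coupling. Its use for transport inequalities is due to Lehec [18], and the martingale estimate that we adapt appears in [19] and [20, eq. (16)]. We run this coupling for a finite time, after adding a background measure of possibly infinite mass. The background produces the term $\log(1+vp_t)$ and turns entropy estimates into statements about sets, with no concentration assumption.

### 1.2 Mathematical Notation

A data point is $z=(u,w)\in\mathcal Z:=\mathbb R^d\times\mathcal W$, where $\mathcal W$ is Polish. Local perturbations act on $u$. Accordingly, $\|z-z'\|$ is the Euclidean distance $|u-u'|$ if $w=w'$, and is infinite otherwise. We write
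$$A^\varepsilon:=\{z':\|z-z'\|\le\varepsilon\text{ for some }z\in A\}.$$
Measures are completed, so $A^\varepsilon$ is measurable whenever $A$ is Borel.

Size is measured by
$$\mu:=m\otimes\nu,\qquad m(du):=e^{-\langle u,Ku\rangle/2}du,$$
where $K$ is positive semidefinite and $\nu$ is $\sigma$-finite. The only assumption on the data distribution $\mathbb P$ is that its $w$-marginal is absolutely continuous with respect to $\nu$. We identify a prediction rule $x\mapsto C(x)$ with its graph $C\subseteq\mathcal Z$. The main cases are:

- **Joint regions.** Here $\mathcal W$ is a point, $u=(x,y)$ and $K=0$, so $\mu$ is volume. This is the data-space model of [1] with the Euclidean norm.
- **Multi-output regression with perturbed responses.** Here $u=y$, $K=0$, and $w=x$ has an arbitrary law $\nu$. Then $\mu(C)=\mathbb E\,\mathrm{vol}(C(X))$.
- **Classification with Gaussian covariates.** Here $u=x\sim\mathcal N(0,K^{-1})$, and $w=y$ is one of $N$ labels, with arbitrary conditional law. Taking $\nu$ to be a suitable multiple of counting measure gives $\mu(C)=\mathbb E|C(X)|$.

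Let $\mathsf H_t$ be the Markov semigroup that fixes $w$ and moves $u$ according to
$$dU_t=-\tfrac12KU_t\,dt+dB_t. \tag{1}$$
It is symmetric with respect to $\mu$. For $K=0$ it adds $\mathcal N(0,tI)$ noise. We write $p_t$ for the $\mu$-density of the noisy law $\mathbb P\mathsf H_t$. In classification, $p_t(x,y)$ is the probability of label $y$ given the noisy input $x$.

Finally, $\mathrm{Quant}(\beta;s_\#\mathbb P):=\inf\{v:\mathbb P(s\le v)\ge\beta\}$ and $\log_+:=\max(\log,0)$. An empty infimum equals $\infty$.

### 1.3 Preliminaries in Conformal Prediction

Let $Z_1,\dots,Z_n,Z$ be i.i.d. from $\mathbb P$, and let $s:\mathcal Z\to[0,\infty]$ be a fixed score. Denote by $\widehat v_\beta$ the $\lceil(n+1)\beta\rceil$-th smallest of $s(Z_1),\dots,s(Z_n)$, or $\infty$ if this index exceeds $n$. Exchangeability gives [2]
$$\mathrm{Prob}\{s(Z)\le\widehat v_\beta\}\ge\beta. \tag{2}$$
If $n\gamma\ge2$ and $\beta+\gamma\le1$, then also
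$$\mathrm{Prob}\{\widehat v_\beta>\mathrm{Quant}(\beta+\gamma;s_\#\mathbb P)\}\le e^{-n\gamma^2/2}. \tag{3}$$
Indeed, the number of scores not exceeding this quantile is binomial with mean at least $(n+1)\beta+n\gamma/2$, and Hoeffding's inequality applies.

## 2 Smallest Sets under Lévy–Prokhorov Distribution Shifts

Following [1], we define the ambiguity set by
$$\mathbb B_{\varepsilon,\rho}(\mathbb P):=\{\mathbb Q:\mathrm{LP}_\varepsilon(\mathbb P,\mathbb Q)\le\rho\},\qquad \mathrm{LP}_\varepsilon(\mathbb P,\mathbb Q):=\inf\mathrm{Prob}\{\|Z-Z'\|>\varepsilon\},$$
where the infimum is over couplings of $Z\sim\mathbb P$ and $Z'\sim\mathbb Q$. Throughout, $\varepsilon>0$ and $0\le\rho<\alpha<1$. Our benchmark is
$$V(\varepsilon,\beta):=\inf\{\mu(A^\varepsilon):A\text{ Borel},\ \mathbb P(A)\ge\beta\}.$$
The following standard observation, in the spirit of Strassen's theorem [21], explains this choice. Proofs are collected in Appendix B.

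**Proposition 2.1 (Smallest robust size).** *For every Borel $A$ and every $\mathbb Q$,*
$$\mathbb Q(A^\varepsilon)\ge\mathbb P(A)-\mathrm{LP}_\varepsilon(\mathbb P,\mathbb Q). \tag{4}$$
*Moreover, $V(\varepsilon,1-\alpha+\rho)$ is the infimum of $\mu(C)$ over all Borel $C$ such that $\mathbb Q(C)\ge1-\alpha$ for every $\mathbb Q\in\mathbb B_{\varepsilon,\rho}(\mathbb P)$.*

The task is therefore to decide which points to leave out of $A$. The likelihood is a poor guide, even when it is known exactly.

**Remark 2.2 (The likelihood score).** On the line, spread mass $0.99$ uniformly over $[0,1]$. Spread mass $0.01$ uniformly over $M$ widely separated intervals of total length $0.001$. Every nonempty upper level set of the density contains these intervals, so its $\varepsilon$-neighborhood has length at least $2M\varepsilon$. However, $V(r\varepsilon,0.99)\le1+2r\varepsilon$ for every $r$. The ratio is unbounded in $M$.

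## 3 A Multiscale Score: Size and Coverage

A *model* is a jointly Borel family of functions $g_t:\mathcal Z\to[0,\infty)$ with $\int g_t\,d\mu\le1$. The *exact model* is $g=p$. Fix $\eta\in(0,1/2]$ and set
$$c:=2\sqrt{1+2\eta}.$$

**Definition 3.1 (Multiscale score).** For $v>0$, let
$$\Psi_v(z):=\frac1{\varepsilon^2}\int_0^{\varepsilon^2}\mathsf H_t\big[\log(1+vg_t)\big](z)\,dt,\qquad s(z):=\inf\{v>0:\Psi_v(z)\ge1+\eta\}.$$

The map $v\mapsto\Psi_v(z)$ is either identically infinite, or continuous and nondecreasing. Hence $\{s\le v\}=\{\Psi_v\ge1+\eta\}$ for $0<v<\infty$.

The $1$ inside the logarithm lets each point use its own range of noise levels. Once the noise has diluted the density near $z$ well below $1/v$, further levels contribute almost nothing. Without the $1$, they could contribute a negative amount of order $d$.

Our first result shows that the threshold bounds the size of the enlarged set.

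**Proposition 3.2 (Size).** *For every model and every $v\ge0$,*
$$\mu\big(\{s\le v\}^\varepsilon\big)\le v/\eta.$$

The second result is a converse: most of the mass of any set with a small neighborhood receives a small score. For $L\ge1$, we measure the error of the model by
$$\Delta_L:=\frac1{\varepsilon^2}\int_0^{\varepsilon^2}\!\!\int p_t\log_+\frac{p_t}{Lg_t}\,d\mu\,dt.$$

**Proposition 3.3 (Coverage).** *For every Borel $A$, every $v>0$ and every $L\ge1$,*
$$\mathbb P\big(A\cap\{s>Lv\}\big)\le\frac1\eta\left(\frac{7\,\mu(A^{c\varepsilon})}{v}+\Delta_L\right).$$

The proof constructs a perturbation of the points with large scores. We add noise to them and then run the denoising diffusion twice with the same Brownian motion, once with its denoising drift and once without. The first run recovers the clean law, while the second produces a law that is spread out. Because the scores are large, the two endpoints are within about $2\varepsilon$ in root mean square. The neighborhood of these points must therefore be large.

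Together, the two propositions reduce the optimization over all sets to a one-dimensional quantile.

**Corollary 3.4 (Formula for the smallest robust size).** *For all $\beta\in(0,1]$, $\gamma>0$ and $L\ge1$,*
$$\eta\,V(\varepsilon,\beta)\ \le\ \mathrm{Quant}(\beta;s_\#\mathbb P)\ \le\ \frac{7L}{\eta\gamma}\,V\Big(c\varepsilon,\ \beta+\gamma+\frac{\Delta_L}{\eta}\Big).$$

**Remark 3.5 (Learned models).** The exact model has $\Delta_1=0$. In general, the inequality $p\log_+(p/(eg))\le p\log(p/g)-p+g$ gives
$$\Delta_e\le\frac1{\varepsilon^2}\int_0^{\varepsilon^2}\!\!\int p_t\log\frac{p_t}{g_t}\,d\mu\,dt.$$
The right-hand side is the excess log-loss on data corrupted at a uniformly random noise level. Thus $\Delta_e$ is controlled by the objective of ordinary maximum likelihood on noisy data, with no adversarial training.

## 4 Distributionally Robust Conformal Prediction with Near-Optimal Size

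Let the model be fitted independently of the i.i.d. calibration points $Z_1,\dots,Z_n\sim\mathbb P$. We define
$$\widehat C:=\{s\le\widehat v_{1-\alpha+\rho}\}^\varepsilon.$$
The global parameter raises the quantile level, as in [1]. The local parameter enlarges the set in data space, so no Lipschitz constant is involved.

**Theorem 4.1 (Near-optimal conformal prediction under LP shifts).** *The following hold for every dimension, every $\mathbb P$ and every model.*

1. *If $Z_{n+1}\sim\mathbb Q\in\mathbb B_{\varepsilon,\rho}(\mathbb P)$ is independent of the calibration points, then*
$$\mathrm{Prob}\{Z_{n+1}\in\widehat C\}\ge1-\alpha.$$
2. *The size always satisfies $\mu(\widehat C)\le\widehat v_{1-\alpha+\rho}/\eta$.*
3. *For every $L\ge1$ and $\gamma\ge2/n$, with probability at least $1-e^{-n\gamma^2/2}$,*
$$\mu(\widehat C)\le\frac{7L}{\eta^2\gamma}\,V\Big(c\varepsilon,\ 1-\alpha+\rho+2\gamma+\frac{\Delta_L}{\eta}\Big).$$

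Only the third assertion depends on the accuracy of the model. The procedure does not use $L$ or $\gamma$. The exact model with $\eta=1/2$ gives the statement in the abstract.

**Corollary 4.2 (Exact model).** *Let $g=p$, $\eta=1/2$, $n\gamma\ge2$ and $\rho+2\gamma<\alpha$. With probability at least $1-e^{-n\gamma^2/2}$,*
$$\mu(\widehat C)\le\frac{28}{\gamma}\,\mu(C)$$
*for every Borel set $C$ that has coverage at least $1-\alpha$ throughout $\mathbb B_{3\varepsilon,\rho+2\gamma}(\mathbb P)$.*

**Remark 4.3 (Scope).** The benchmark has radius $c\varepsilon$, and $V(c\varepsilon,\cdot)$ can be exponentially larger than $V(\varepsilon,\cdot)$. We do not know whether the limiting factor $2$ is optimal for this score. The size guarantees use the Euclidean norm and the stated form of $\mu$. Computationally, we treat the Gaussian averages as exact, and testing $z\in\widehat C$ requires maximizing $\Psi_v$ over a ball. The next section gives a variant that avoids this maximization.

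## 5 Comparison with Smoothed Likelihoods

Fix an integer $J\ge1$, and let $t_j:=2^{-j}\varepsilon^2$ for $0\le j\le J$. We define a set that is evaluated pointwise, together with a score for calibrating it:
$$\widetilde C_v:=\Big\{\max_j\mathsf H_{t_j}g_{t_j}\ge\frac1v\Big\},$$
$$\widetilde s(z):=\inf\Big\{v>0:\ \mathsf H_{t_j}\big[\log(1+vg_{t_j})\big](z)\ge1+2^{j-1}\text{ for some }j\Big\}.$$

**Proposition 5.1 (Pointwise sets).** *For every model, $\{\widetilde s\le v\}^\varepsilon\subseteq\widetilde C_v$ and $\mu(\widetilde C_v)\le(J+1)v$. Suppose in addition that $g=p$ and that either*

- *(a) $K=0$ and $2^J\ge d$, or*
- *(b) $p_t\le1$ for all $t$, and $2^J\ge\log(1+v)$.*

*Then, with $\widetilde c:=2+\sqrt{20J}$, every Borel $A$ satisfies*
$$\mathbb P\big(A\cap\{\widetilde s>v\}\big)\le\frac{200\,\mu(A^{\widetilde c\varepsilon})}{v}.$$

Calibrating $\widetilde s$ as in Theorem 4.1 therefore gives a valid set. For the exact model, its size is at most
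$$\frac{200(J+1)}{\gamma}\,V(\widetilde c\varepsilon,1-\alpha+\rho+2\gamma)$$
with probability at least $1-e^{-n\gamma^2/2}$. For volume, the radius factor is $O(\sqrt{\log d})$. In classification only $v\le N$ matters, since $\mu(\mathcal Z)=N$, and the factor is $O(\sqrt{\log\log N})$ for large $N$.

For the exact model, $\mathsf H_tg_t=p_{2t}$. Thus $\widetilde C_v$ is a *smoothed-likelihood set*, by which we mean a set
$$\bigcup_{t\in\mathcal T}\{p_t\ge\lambda_t\}$$
with countably many noise levels and arbitrary thresholds. No such construction has a dimension-free guarantee, even when it is tuned with knowledge of $\mathbb P$.

**Proposition 5.2 (Lower bounds).** *Let $K=0$ and fix any $\bar t<\infty$. Call a smoothed-likelihood set admissible if $\mathcal T\subseteq(0,\bar t\,]$ and its coverage is at least $0.9$ throughout $\mathbb B_{\varepsilon,0}(\mathbb P)$.*

1. *For every $d$ and $r\ge1$, there are a finite $\mathcal W$, a measure $\nu$ and a law $\mathbb P$ such that every admissible set with one noise level has size at least*
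$$\tfrac1{1200}\,e^{d/(30r^2)}\,V(r\varepsilon,0.99).$$
2. *There is a universal $a>0$ with the following property. For all large $d$, there are a finite $\mathcal W$, a measure $\nu$ and a law $\mathbb P$ such that every admissible set has size at least*
$$e^{a\sqrt d}\,V\big(a\sqrt{\log d}\;\varepsilon,\ 0.99\big).$$

The order $\sqrt{\log d}$ in Proposition 5.1 is therefore sharp. Theorem 4.1 escapes this bound by summing the contributions of the noise levels before thresholding, and then enlarging the set.

## A Adaptation to Unknown $\varepsilon$ and $\rho$

In [1, Appendix A], the two parameters are estimated from labeled test samples, and the authors ask why one would not simply calibrate on those samples. The multiscale score lets the two sources of data play separate roles. The source distribution determines the shape of the sets, and the test samples choose one threshold.

Take candidate radii $\varepsilon_1,\dots,\varepsilon_R$. Let $s_i$ be the score of Definition 3.1 for radius $\varepsilon_i$ and the exact model, and put
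$$\bar s(z):=\min_i\ \inf_{\|z'-z\|\le\varepsilon_i}s_i(z').$$

**Corollary A.1 (Unknown parameters).** *Let $\mathbb Q$ be arbitrary, and compute $\widehat v_{1-\alpha}$ from the values of $\bar s$ on $n$ i.i.d. samples from $\mathbb Q$. Then $\bar C:=\{\bar s\le\widehat v_{1-\alpha}\}$ has marginal coverage at least $1-\alpha$ under $\mathbb Q$. If $n\gamma\ge2$, then with probability at least $1-e^{-n\gamma^2/2}$,*
$$\mu(\bar C)\le\frac{7R}{\eta^2\gamma}\,\min_iV\big(c\varepsilon_i,\ 1-\alpha+\mathrm{LP}_{\varepsilon_i}(\mathbb P,\mathbb Q)+2\gamma\big).$$

The bound involves the true data-space LP distances, although the procedure never estimates them.

## B Proofs

### B.1 Proofs of Section 2

**Proof of Proposition 2.1.** Under any coupling, $Z\in A$ and $\|Z-Z'\|\le\varepsilon$ imply $Z'\in A^\varepsilon$. This proves (4). Hence, if $\mathbb P(A)\ge1-\alpha+\rho$, any Borel superset of $A^\varepsilon$ with the same $\mu$-measure has the required coverage.

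Conversely, let $C$ have the required coverage. If $C=\mathcal Z$, take $A=\mathcal Z$. Otherwise, let $D$ be the set of points whose closed $\varepsilon$-ball lies in $C$. By the Jankov–von Neumann selection theorem, we can measurably move each point outside $D$, by at most $\varepsilon$, to a point outside $C$. We also move mass $\min\{\rho,\mathbb P(D)\}$ from $D$ to a fixed point outside $C$.

The resulting law belongs to $\mathbb B_{\varepsilon,\rho}(\mathbb P)$ and gives $C$ probability $(\mathbb P(D)-\rho)_+$. Thus $\mathbb P(D)\ge1-\alpha+\rho$. A Borel set $A\subseteq D$ of the same probability satisfies $A^\varepsilon\subseteq C$. ∎

### B.2 Proofs of Section 3

We first prove two inequalities on $(\mathbb R^d,m)$, for an arbitrary horizon $T>0$. We then apply them separately for each $w$.

The first rests on the following known result. Suppose $K$ is positive definite and $m$ is normalized to be a probability measure. For all probability measures $\pi,\sigma$ with finite second moments,
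$$\int_0^T\mathrm{KL}(\pi\mathsf H_t\|m)\,dt\le T\,\mathrm{KL}(\sigma\|m)+W_2^2(\pi,\sigma). \tag{5}$$
This is the integrated form of the evolution variational inequality
$$\tfrac{d}{dt}W_2^2(\pi\mathsf H_t,\sigma)\le\mathrm{KL}(\sigma\|m)-\mathrm{KL}(\pi\mathsf H_t\|m).$$
See [16, Theorems 11.1.4 and 11.2.8], where the flow runs at twice our speed.

**Lemma B.1.** *Let $\phi_t(u)\ge0$ be jointly Borel, and put*
$$\psi:=\frac1T\int_0^T\mathsf H_t\phi_t\,dt,\qquad F(u):=\sup_{u'}\Big\{\psi(u')-\frac{|u-u'|^2}{T}\Big\}.$$
*Then $F\ge0$, and*
$$\int(e^F-1)\,dm\le\frac1T\int_0^T\!\!\int(e^{\phi_t}-1)\,dm\,dt.$$

*Proof.* Taking $u'=u$ gives $F\ge0$. By monotone convergence, we may assume that $\phi$ is bounded. Then $\psi$ is bounded and continuous. The supremum is attained at a point $\tau(u)$ that can be chosen measurably, and both $F$ and $|u-\tau(u)|$ are bounded.

*Step 1: positive definite $K$.* The claim is homogeneous in $m$, so we normalize $m$. Let
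$$\Lambda:=\int e^Fdm,\qquad\sigma:=e^Fm/\Lambda,\qquad\pi:=\tau_\#\sigma.$$
Since $\int|u-\tau(u)|^2d\sigma\ge W_2^2(\pi,\sigma)$,
$$\log\Lambda=\int F\,d\sigma-\mathrm{KL}(\sigma\|m)\le\frac1T\int_0^T\!\!\int\phi_t\,d(\pi\mathsf H_t)\,dt-\frac{W_2^2(\pi,\sigma)}T-\mathrm{KL}(\sigma\|m).$$
The Gibbs variational inequality gives
$$\int\phi_t\,d(\pi\mathsf H_t)\le\mathrm{KL}(\pi\mathsf H_t\|m)+\log\int e^{\phi_t}dm.$$
Using (5) and then Jensen's inequality, we obtain
$$\log\Lambda\le\frac1T\int_0^T\log\Big(\int e^{\phi_t}dm\Big)dt\le\log\Big(\frac1T\int_0^T\!\!\int e^{\phi_t}dm\,dt\Big).$$
Exponentiating and subtracting $1$ proves the claim.

*Step 2: general $K$.* Apply Step 1 to $K+I/j$, with the unnormalized measure $m_j\le m$ and the corresponding functions $\psi_j,F_j$. For fixed $t$ and $u$, the Gaussian transition laws converge in total variation as $j\to\infty$. Hence $\psi_j\to\psi$ pointwise, and $\liminf_jF_j\ge F$. The densities of $m_j$ converge to that of $m$. Fatou's lemma on the left and $m_j\le m$ on the right complete the proof. ∎

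**Proof of Proposition 3.2.** Let $v>0$. For each $w$, apply Lemma B.1 with $T=\varepsilon^2$ and $\phi_t=\log(1+vg_t(\cdot,w))$. On $\{s\le v\}^\varepsilon$ we have $F\ge(1+\eta)-1=\eta$. Integrating over $w$ gives
$$(e^\eta-1)\,\mu\big(\{s\le v\}^\varepsilon\big)\le\frac vT\int_0^T\!\!\int g_t\,d\mu\,dt\le v.$$
Now use $e^\eta-1\ge\eta$. The case $v=0$ follows by letting $v\downarrow0$. ∎

For the second inequality, fix $\lambda>0$ and define
$$\Phi(q):=(q+\lambda)\log(1+q/\lambda)-q,\qquad q\ge0.$$
This function is nonnegative, increasing and convex. For $h\ge0$,
$$\Phi(q)\le q\log(1+q/\lambda),\qquad h(q+\lambda)\le\Phi(q)+\lambda(e^h-1). \tag{6}$$
The first bound follows from $\log(1+x)\le x$. The second follows by maximizing $h(q+\lambda)-\lambda e^h$ over $h$.

Given a finite measure $\pi$ on $\mathbb R^d$, let $q_t$ be the $m$-density of $\pi\mathsf H_t$, and set
$$E_t:=\int\Phi(q_t)\,dm.$$
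By symmetry, $q_{t+\delta}=\mathsf H_\delta q_t$. Jensen's inequality and the invariance of $m$ then show that $E_t$ is nonincreasing.

**Lemma B.2.** *Let $h\ge0$ be bounded and Borel, and put*
$$h_T(u):=\inf_{u'}\Big\{h(u')+\frac{|u-u'|^2}{4T}\Big\}.$$
*Then*
$$\int h_T\,d\pi\le\frac1T\int_0^TE_t\,dt+\lambda\int(e^h-1)\,dm.$$

*Proof.* *Step 1: regularization.* Restricting $\pi$ to a ball decreases $E_t$. By monotone convergence, we may therefore assume that $\pi$ has compact support.

It then suffices to treat $\pi\mathsf H_\delta$ for $\delta>0$. Indeed, $h_T$ is bounded and continuous, $\pi\mathsf H_\delta\to\pi$ weakly as $\delta\downarrow0$, and $E_{t+\delta}\le E_t$.

After this replacement, the symmetry and Gaussian form of the transition kernel show that $q_t$ is a Schwartz function, uniformly for $t\in[0,2T]$. Put $f_t:=q_t+\lambda=\mathsf H_tf_0$. Since $f_t\ge\lambda$, the field $\nabla\log f_t$ is bounded and Lipschitz. Integration by parts gives
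$$\frac{d}{dt}E_t=-\frac12I_t,\qquad I_t:=\int|\nabla\log f_t|^2f_t\,dm. \tag{7}$$

*Step 2: the coupling.* Starting from $Y_0=Y_0'=y$, and using one Brownian motion, solve on $[0,T]$
$$dY_r=\big(-\tfrac12KY_r+b_r\big)dr+dB_r,\qquad b_r:=\nabla\log f_{T-r}(Y_r),$$
$$dY'_r=-\tfrac12KY'_r\,dr+dB_r.$$
Let $U$ solve (1) from $y$. The process $f_{T-r}(U_r)/f_T(y)$ is a positive martingale. By Itô's formula and Girsanov's theorem, it is the density of the law of $Y$ with respect to that of $U$, up to time $r$.

Write $\mathbb M[\cdot]:=\int\mathbb E_y[\cdot]\,f_T(y)\,m(dy)$. This measure may be infinite, but we only integrate nonnegative functions against it. For $\varphi\ge0$, the invariance of $m$ gives
$$\mathbb M[\varphi(Y_r)]=\int\mathsf H_r(\varphi f_{T-r})\,dm=\int\varphi f_{T-r}\,dm.$$
In particular, under $\mathbb M$ the law of $Y_T$ is $\pi+\lambda m$, and $\mathbb M|b_r|^2=I_{T-r}$. The process $Y'$ solves (1), so the law of $Y_T'$ is $f_{2T}m$.

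*Step 3: the displacement.* The drift in (1) is linear, which gives $\nabla\mathsf H_tf_0=e^{-Kt/2}\mathsf H_t\nabla f_0$. Therefore
$$e^{K(T-r)/2}\nabla f_{T-r}(U_r)=\mathsf H_{T-r}\nabla f_0(U_r)$$
is a martingale. Dividing by the density process from Step 2 shows that
$$N_r:=e^{K(T-r)/2}b_r$$
is a bounded martingale under $\mathbb E_y$. Subtracting the equations for $Y$ and $Y'$ yields
$$Y_T-Y'_T=\int_0^Te^{-K(T-r)/2}b_r\,dr=\int_0^Te^{-K(T-r)}N_r\,dr.$$
By the martingale property,
$$
\begin{aligned}
\mathbb E_y|Y_T-Y'_T|^2
&=2\int_0^T\!\!\int_r^T\mathbb E_y\big\langle e^{-K(T-r)}N_r,\ e^{-K(T-r')}N_r\big\rangle\,dr'\,dr\\
&\le2\int_0^T(T-r)\,\mathbb E_y|b_r|^2\,dr.
\end{aligned}
$$
The inequality holds because the matrices commute and $0\preceq e^{-K(T-r')}\preceq I$. Integrating over $y$ and using (7), we find
$$\mathbb M|Y_T-Y'_T|^2\le2\int_0^TtI_t\,dt=4\int_0^T(E_t-E_T)\,dt. \tag{8}$$

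*Step 4: conclusion.* We have $0\le h_T(Y_T)\le h(Y_T')+|Y_T-Y_T'|^2/(4T)$. Steps 2 and 3 therefore give
$$\int h_T\,d\pi\le\int h\,(q_{2T}+\lambda)\,dm+\frac1T\int_0^TE_t\,dt-E_T.$$
By (6), the first term on the right is at most $E_{2T}+\lambda\int(e^h-1)\,dm$. Since $E_{2T}\le E_T$, the lemma follows. ∎

**Proof of Proposition 3.3.** Disintegrate $\mathbb P(du,dw)=\mathbb P_w(du)\,\nu(dw)$, where the $\mathbb P_w$ are finite measures. Let $D:=A\cap\{s>Lv\}$, and write $A_w,D_w$ for sections. Fix $w$, and apply Lemma B.2 with
$$T=\varepsilon^2,\quad\lambda=1/v,\quad\pi=\mathbb P_w|_{D_w},\quad h=(1+2\eta)\,\mathbf 1\{\mathrm{dist}(\cdot,A_w)<c\varepsilon\}.$$
Since $c^2\varepsilon^2/(4T)=1+2\eta$, we have $h_T=1+2\eta$ on $A_w$. Also, $e^{1+2\eta}-1\le7$. Hence
$$(1+2\eta)\,\mathbb P_w(D_w)\le\frac1T\int_0^TE_t\,dt+\frac7v\,m(A_w^{c\varepsilon}). \tag{9}$$

To bound $E_t$, we use (6), the inequality $q_t\le p_t(\cdot,w)$, and
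$$\log(1+vp_t)\le\log(1+Lvg_t)+\log_+\frac{p_t}{Lg_t}.$$
These give
$$\frac1T\int_0^TE_t\,dt\le\int\Psi_{Lv}(u,w)\,\pi(du)+\frac1T\int_0^T\!\!\int p_t\log_+\frac{p_t}{Lg_t}\,dm\,dt.$$
On $D$ we have $\Psi_{Lv}<1+\eta$. Substituting into (9) and integrating over $w$ yields
$$\eta\,\mathbb P(D)\le\frac{7\mu(A^{c\varepsilon})}v+\Delta_L.\qquad∎$$

**Proof of Corollary 3.4.** The set $\{s\le\mathrm{Quant}(\beta;s_\#\mathbb P)\}$ has probability at least $\beta$. Proposition 3.2 thus gives the first inequality.

For the second, let $\beta':=\beta+\gamma+\Delta_L/\eta$. We may assume $V(c\varepsilon,\beta')<\infty$. Take any $v>7V(c\varepsilon,\beta')/(\eta\gamma)$. There is a Borel $A$ with $\mathbb P(A)\ge\beta'$ and $7\mu(A^{c\varepsilon})/(\eta v)\le\gamma$. Proposition 3.3 gives
$$\mathbb P(s\le Lv)\ge\beta'-\gamma-\Delta_L/\eta=\beta.$$
Hence $\mathrm{Quant}(\beta;s_\#\mathbb P)\le Lv$, and we take the infimum over $v$. ∎

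### B.3 Proofs of Section 4 and Appendix A

**Proof of Theorem 4.1.** Put $\beta:=1-\alpha+\rho$. Conditionally on the calibration points, (4) gives
$$\mathbb Q(\widehat C)\ge\mathbb P(s\le\widehat v_\beta)-\rho.$$
Taking expectations and using (2) proves the first assertion. The second is Proposition 3.2.

The third is trivial if $\beta+\gamma>1$. Otherwise, (3) shows that $\widehat v_\beta\le\mathrm{Quant}(\beta+\gamma;s_\#\mathbb P)$ with the stated probability. Combining the second assertion with Corollary 3.4 at level $\beta+\gamma$ finishes the proof. ∎

**Proof of Corollary 4.2.** Here $c=2\sqrt2<3$, $7/\eta^2=28$ and $\Delta_1=0$. Apply Theorem 4.1 and Proposition 2.1. ∎

**Proof of Corollary A.1.** Coverage follows from (2), applied to $\mathbb Q$. For $v'>v$, the set $\{\bar s\le v\}$ is contained in $\bigcup_i\{s_i\le v'\}^{\varepsilon_i}$. Proposition 3.2 therefore gives $\mu\{\bar s\le v\}\le Rv/\eta$.

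Let $\rho_i:=\mathrm{LP}_{\varepsilon_i}(\mathbb P,\mathbb Q)$. By (4), $\mathbb Q(\bar s\le v)\ge\mathbb P(s_i\le v)-\rho_i$. Thus, for every $i$,
$$\mathrm{Quant}(1-\alpha+\gamma;\bar s_\#\mathbb Q)\le\mathrm{Quant}\big(1-\alpha+\rho_i+\gamma;(s_i)_\#\mathbb P\big).$$
The result follows from (3) and Corollary 3.4. ∎

### B.4 Proofs of Section 5

**Proof of Proposition 5.1.** The time-$t$ laws of (1) started at $u$ and $u'$ are Gaussian with the same covariance. Their KL divergence is at most $|u-u'|^2/(2t)$. For $\|z-z'\|\le\varepsilon$, the Gibbs inequality therefore gives the standard log-Harnack bound
$$\mathsf H_t[\log(1+vg_t)](z)\le\log\big(1+v\,\mathsf H_tg_t(z')\big)+\frac{\varepsilon^2}{2t}.$$
If $\widetilde s(z)\le v$, it follows that $v\,\mathsf H_{t_j}g_{t_j}(z')\ge e-1\ge1$ for some $j$. This proves the inclusion. The size bound is Markov's inequality, since $\int\mathsf H_tg_t\,d\mu\le1$.

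For the last claim, fix $w$ and set $\lambda=1/v$. Let $\pi$ be the restriction of $\mathbb P_w$ to the section of $A\cap\{\widetilde s>v\}$, and let $\omega$ be its mass. By (6) and $q_t\le p_t$, we have $E_{t_j}\le(1+2^{j-1})\omega$ for every $j$. Since $E_t$ is nonincreasing,
$$\int_{t_J}^{\varepsilon^2}E_t\,dt\le\sum_{j=1}^Jt_jE_{t_j}\le\Big(1+\frac J2\Big)\varepsilon^2\omega,\qquad E_t\le\frac32\,\omega\quad\text{for }t\ge\varepsilon^2. \tag{10}$$
Take $T=J\varepsilon^2$ and $h=5\cdot\mathbf 1\{\mathrm{dist}(\cdot,A_w)<\widetilde c\varepsilon\}$. Then $h_T=5$ within distance $2\varepsilon$ of $A_w$.

In case (a), we apply Lemma B.2 to $\pi\mathsf H_{t_J}$. Since $dt_J\le\varepsilon^2$, Markov's inequality shows that this measure has mass at least $3\omega/4$ within distance $2\varepsilon$ of $A_w$. By (10),
$$\int_{t_J}^{t_J+T}E_t\,dt\le3T\omega.$$

In case (b), we apply the lemma to $\pi$ itself. Here $\int_0^{t_J}E_t\,dt\le t_J\,\omega\log(1+v)\le\varepsilon^2\omega$, so (10) gives $\int_0^TE_t\,dt\le3T\omega$.

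In both cases,
$$\frac{15}{4}\,\omega\le3\omega+\frac{e^5-1}{v}\,m(A_w^{\widetilde c\varepsilon}).$$
Since $\frac43(e^5-1)<200$, integrating over $w$ proves the claim. ∎

**Proof of Proposition 5.2.** By scaling, let $\varepsilon=1$. In both examples, the test law $\mathbb Q$ is $\mathbb P$ translated by the first basis vector.

*Step 1: periodic estimates.* The *comb* of spacing $\ell$ is the measure $\ell\sum_{k\in\mathbb Z}\delta_{k\ell}$. By Poisson summation, its convolution with $\mathcal N(0,t)$ has density
$$\theta_\ell(t,x)=\frac{\ell}{\sqrt{2\pi t}}\sum_{k\in\mathbb Z}e^{-(x-k\ell)^2/(2t)}=1+2\sum_{k\ge1}e^{-2\pi^2k^2t/\ell^2}\cos\frac{2\pi kx}{\ell}.$$
For $\ell=2$ and $x=1$ the second series alternates, so $\theta_2(t,1)\le1$. The first series then gives
$$\theta_2(t,1)\le\sqrt2\,e^{-1/(4t)}\,\theta_2(2t,1)\le\sqrt2\,e^{-1/(4t)}. \tag{11}$$
At $x=0$, we bound the second series either by an integral or by $e^{-y}\le2/y^2$. This yields
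$$\log\theta_\ell(t,0)\le\min\{\xi^{1/2},\xi^2\},\qquad\xi:=\ell^2/t. \tag{12}$$

*Step 2: a component that penalizes low thresholds.* Fix $\lambda_0>0$. At $w=0$, spread probability $0.01$ uniformly over a cube of side $M$. Choose $\nu(\{0\})$ so that its $\mu$-density is $2\lambda_0$. For $M$ large, and every $t\le\bar t$, we have $p_t\ge\lambda_0$ on at least half of the cube. Hence a smoothed-likelihood set with some threshold at most $\lambda_0$ has size at least
$$1/(400\lambda_0). \tag{13}$$
Below, $M$ is a sufficiently large even integer and $\nu(\{1\})=M^{-d}$.

*Step 3: one noise level.* Let $\lambda_0=e^{-d/(30r^2)}$. At $w=1$, take the comb of spacing $2$ in the first coordinate and Lebesgue measure in the others. Restrict this product to $[0,M)^d$ and give it probability $0.495$. At $w=2$, put probability $0.495$ at the origin, and choose $\nu(\{2\})$ so that the ball of radius $r$ has size $1$. For large $M$, we then have $V(r,0.99)\le3$.

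If $t\le e^2r^2/d$, then (11) gives $p_t\le\lambda_0$ at every test point with $w=1$.

If $t\ge e^2r^2/d$, we use that a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. At every point with $w=2$,
$$p_t\le\Big(\frac{er^2}{td}\Big)^{d/2}\le e^{-d/2}\le\lambda_0.$$

In either case, a threshold above $\lambda_0$ gives coverage at most $0.505$. An admissible set therefore obeys (13), which proves the first assertion.

*Step 4: arbitrary noise levels.* Let $\lambda_0=\sqrt2$ and $J=\lfloor\log_{16}(d/2)\rfloor$. For $1\le j\le J$, set
$$n_j:=4^{J+j},\qquad\ell_j:=\frac1{4\sqrt{n_j}}.$$
Then $1+\sum_jn_j\le d$. At $w=1$, take the product of the comb of spacing $2$ in the first coordinate, $n_j$ combs of spacing $\ell_j$ for each $j$, and Lebesgue measure in the remaining coordinates. Restrict it to $[0,M)^d$ and give it probability $0.99$.

The numbers $\xi_j:=\ell_j^2/t$ form a geometric sequence with ratio $1/4$, and $n_j=1/(16t\xi_j)$. By (12),
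$$\sum_jn_j\log\theta_{\ell_j}(t,0)\le\frac1{16t}\sum_j\min\{\xi_j^{-1/2},\xi_j\}\le\frac{2+4/3}{16t}\le\frac1{4t}.$$
Together with (11), this gives $p_t\le\sqrt2$ at every test point with $w=1$, for all $t>0$. An admissible set must therefore have some threshold at most $\lambda_0$, so it obeys (13).

It remains to bound the benchmark. Take a uniform point in a period cell. Its squared distance to the support of the periodic measure is at least a sum of independent variables. For each $j$, this sum has $n_j$ terms with range $[0,\ell_j^2/4]$ and mean $\ell_j^2/12$. The total mean is $J/192$, and the squared ranges sum to at most $4^{-J}/12288$.

By Hoeffding's inequality, the squared distance is at most $J/384$ with probability at most $\exp(-J^24^J/6)$. Boundary effects vanish as $M\to\infty$, so for large $M$,
$$V\big(\sqrt{J/384},\ 0.99\big)\le2\exp(-J^24^J/6).$$
Since $J$ is of order $\log d$ and $4^J\ge\sqrt{d/32}$, comparison with (13) proves the second assertion. ∎
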